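# The price of a single projected forest in quantile oriented sensitivity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Maume-Deschamps and Prieur estimate all Quantile Oriented Sensitivity Analysis (QOSA) indices by projecting one random forest, and prove consistency. We determine how fast this out-of-bag plug-in estimator can converge under the best splitting rule with balanced axis-parallel splits. We consider indices of order $d$ among $p$ inputs, under boundedness and density conditions. Each conditional quantile has smoothness $s\le1$ and needs a fine partition along only $r<d$ inputs, where $2s<r+1$. With $n$ observations and a minimal leaf size of about $\sqrt n$, one forest per index can achieve error at most $n^{-\min(1/2,s/r)+o(1)}$. The minimax error of a single projected forest is $n^{-s/(r+1)+o(1)}$ if $p\to\infty$ with $p\ln p=o(\ln n)$. It is $n^{-s/d+o(1)}$ if $C_0\ln n\le p\le n^{o(1)}$, for a large constant $C_0$. Projection thus costs exactly one dimension in the first regime, and the whole benefit of sparsity in the second. The same effective dimensions hold without a leaf size constraint when the trees are grown on an independent sample.

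**Key words:** QOSA indices, projected forest, minimax lower bound, sparsity, tournament.

## 1 Introduction

QOSA indices (Fort et al. (2016)) measure how much a group of inputs helps to predict a quantile of the output. The forest estimator of Elie-Dit-Cosaque and Maume-Deschamps (2024) needs a new forest for each index. Wang et al. grow a single forest with the pinball loss and project it on each group, using the algorithm of Bénard et al. (2022a,b). They prove consistency when projected leaves hold at least of order $\sqrt n(\ln n)^\beta$ points, $\beta>1$, and give no rate. Projection saves computation when there are many inputs. We ask what it costs in accuracy.

The guarantees we know for projected forests are consistency results (see also Amoukou and Brunel (2021)). Nakamura and Shiraishi (2025) obtain rates for pinball loss importance measures, but they refit the forest. Lower bounds for broad classes of trees or forests are given by Lin and Jeon (2006), Tan et al. (2022) and Tan et al. (2024). These concern one regression function, whereas the obstacle studied here comes from sharing one tree between many.

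In this paper, we optimize over splitting rules. We work with indices of order $d$, when each conditional quantile has smoothness $s$ and varies finely along only $r<d$ inputs (Assumptions A to C below). For a minimal leaf size $(\ln n)^2\le k\le n^{1-\nu}$, the error is $(k/n)^{2s/D}$, up to a factor $n^{o(1)}$ and a remainder $O(\ln n/k+n^{-1/2})$, with the following effective dimension.

| Procedure | Number of inputs | $D$ |
|---|---|---|
| One forest per index (upper bound) | any $p>d$ | $r$ |
| Best single projected forest | $p\to\infty$, $p\ln p=o(\ln n)$ | $r+1$ |
| Best single projected forest | $C_0\ln n\le p\le n^{o(1)}$ | $d$ |

In the last line, the leading terms of the upper and lower bounds match up to constants.

The lower bounds rest on the fact that a tree refines the inputs in some order. A group whose important input comes late inherits cuts made for other groups, and its projected leaves run out of points. This happens even if the rule knows the model. The upper bound for small $p$ uses a tournament of Erdős (1963) to place the cuts so that each projected leaf is cut finely along at most one useless direction. With many inputs, a balanced tree is too shallow to hide its cuts in this way.

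Our lower bounds concern the plug-in estimator, and the unfavourable model depends on $n$. They limit uniform rates and do not contradict consistency. Our upper bounds use specially designed trees, not the greedy pinball rule.

Section 2 sets out the models and the forests. Section 3 proves the lower bounds for conditional quantiles. Section 4 constructs optimal trees and gives the rates for QOSA indices. Section 5 applies the results to the pinball forest. Three standard tools are proved in Appendix A.

## 2 Framework and notation

### 2.1 QOSA indices of order $d$

Let $\mathcal D_n=(\boldsymbol X^i,Y^i)_{i\le n}$ be independent copies of $(\boldsymbol X,Y)\in[0,1]^p\times\mathbb R$. Fix $\alpha\in(0,1)$ and let $\psi_\alpha(y,\theta)=(y-\theta)(\alpha-\mathbb I_{\{y\le\theta\}})$. For $U\subseteq\{1,\dots,p\}$, write $F_U(\cdot|\boldsymbol x)$ and $q_U(\boldsymbol x)$ for the distribution function and the $\alpha$-quantile of $Y$ given $\boldsymbol X_U=\boldsymbol x$. The QOSA index of $U$ is
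$$S_U^\alpha=1-\frac{O_U}{P},\qquad O_U=\mathbb E\,\psi_\alpha(Y,q_U(\boldsymbol X_U)),\qquad P=\min_\theta\mathbb E\,\psi_\alpha(Y,\theta).$$
The excess risk of a function $\phi$ is
$$\mathcal E_U(\phi)=\mathbb E\,\psi_\alpha(Y,\phi(\boldsymbol X_U))-O_U=\mathbb E\int_{q_U(\boldsymbol X_U)}^{\phi(\boldsymbol X_U)}\big(F_U(y|\boldsymbol X_U)-\alpha\big)\,dy.\tag{2.1}$$

We fix integers $1\le r<d$, and put $\ell=d-r$ and $\eta=\min(\alpha,1-\alpha)/2$. We also fix
$$s\in(0,1],\quad L\ge2/\eta,\quad K\ge1,\quad 0<\gamma<1/(1+K^2),\quad\kappa\in(0,1/3],\quad\nu\in(0,1/4].$$
Positive constants $c,C$ depend only on these parameters and may change between occurrences. The dimension $p>d$ may depend on $n$, and all statements are for $n$ large enough. A number is *dyadic* if it is one of $1/2,1/4,\dots$

**Assumption A.** *The density of $\boldsymbol X$ lies between $1/K$ and $K$, and $|Y|\le L$.*

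**Assumption B.** *For $|U|=d$, each $F_U(\cdot|\boldsymbol x)$ has a density that is at most $L$ everywhere and at least $1/L$ within distance $1/L$ of $q_U(\boldsymbol x)$.*

For $J\subset U$ and dyadic $h$, consider the grid of mesh $h$ along $J$ and mesh $1/2$ along $U\setminus J$. Let $\Phi(U,J,h)$ be the set of $[-L,L]$-valued functions that are constant on its cells. Let $\|\cdot\|$ be the $L^2$ norm under the law of $\boldsymbol X_U$.

**Assumption C** (sparsity). *For $|U|=d$, there is an unknown $J\subset U$ with $|J|=r$ such that $\inf_{\phi\in\Phi(U,J,h)}\|q_U-\phi\|\le Lh^s$ for all dyadic $h\ge1/n$.*

This holds when $q_U$ is an $s$-Hölder function of $r$ inputs, with constant $L$ for the sup norm. It also lets the other inputs of $U$ act as on/off switches. We denote by $\mathcal M$ the class of models satisfying Assumptions A to C. By (2.1), on $\mathcal M$,
$$c\|\phi-q_U\|^2\le\mathcal E_U(\phi)\le C\|\phi-q_U\|^2\qquad\text{whenever }|\phi|\le L.\tag{2.2}$$
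This is a simple case of the calibration inequalities of Steinwart and Christmann (2011).

### 2.2 Projected trees

A node $\mathcal N$ of a tree is a box, and its *shadow* $\mathcal N_U$ is its projection on the coordinates in $U$. A split divides it into $\{x_j\le z\}$ and $\{x_j>z\}$, both parts being nonempty. Number the split nodes so that parents precede children, in an order that does not depend on $U$ or on the query point. The level by level order is the usual choice.

A point $\boldsymbol x\in[0,1]^U$ *visits* $\mathcal N$ if $\boldsymbol x\in\mathcal N_U$. Among the first $t$ split nodes, take those that $\boldsymbol x$ visits and that split on a variable in $U$. The cell $A_t^U(\boldsymbol x)$ is the set of points of $[0,1]^U$ on the same side as $\boldsymbol x$ of all these splits. It decreases with $t$. Algorithm 1 of Wang et al. returns the last of these cells that holds enough sample points.

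**Lemma 2.1.** *Fix $t$, $U$ and $j\in U$.*

1. *The cells $A_t^U(\boldsymbol x)$ form a partition of $[0,1]^U$ into boxes.*
2. *Suppose that one of the first $t$ split nodes, $\mathcal N$, splits variable $j$ at $z$, and that $\boldsymbol x_{U\setminus\{j\}}\in\mathcal N_{U\setminus\{j\}}$. Then the $j$-th side of $A_t^U(\boldsymbol x)$ has an endpoint within $|x_j-z|$ of $x_j$.*
3. *The points $\boldsymbol x$ for which this side is longer than $h'$ and has an endpoint within $h$ of $x_j$ form a set of volume at most $2h/h'$.*

*Proof.* Whether a point visits a node is determined by the sides it takes at the ancestors that split on $U$. By induction on $t$, a point of $A_t^U(\boldsymbol x)$ therefore visits the same nodes as $\boldsymbol x$ among the first $t$, and takes the same sides. This proves 1.

If 2 failed, $z$ would be interior to the $j$-th side. Replacing $x_j$ by $z$ would give a point with the same cell that visits $\mathcal N$. That cell would lie in $\{x_j\le z\}$, a contradiction.

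Statement 3 follows by computing the volume in each cell. □

### 2.3 Forests and out-of-bag estimators

A *forest with leaf size $k$* is any procedure with the following properties. The number $B$ of trees is arbitrary.

**(F1)** [Subsamples] The sets $I_1,\dots,I_B\subseteq\{1,\dots,n\}$ have size at least $\kappa n$ and are determined by a random element $\Theta$ independent of the data. Tree $b$, with its numbering, is a function of $\Theta$ and of the subsample $(\boldsymbol X^i,Y^i)_{i\in I_b}$.

**(F2)** [Balance] Each child holds at least one subsample point, and at least a fraction $\gamma$ of those in its parent.

**(F3)** [Projection] The projected leaf of $\boldsymbol x$ in tree $b$ is a cell $A_t^U(\boldsymbol x)$ holding at least $k$ subsample points. The index $t$ may depend on $U$, $\boldsymbol x$, $\Theta$ and the subsample.

Let $\Lambda_i=\{b:i\notin I_b\}$. For $b\in\Lambda_i$, take the empirical distribution function of the subsample responses in the projected leaf of $\boldsymbol X_U^i$. Let $\hat F_U^i$ be the average of these functions and $\hat Q_U^i=\inf\{y:\hat F_U^i(y)\ge\alpha\}$. Set $\hat Q_U^i=L$ if $\Lambda_i=\emptyset$. The out-of-bag (OOB) plug-in estimator is
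$$\hat S_U^\alpha=1-\frac{\hat O_U}{\hat P},\qquad\hat O_U=\frac1n\sum_i\psi_\alpha(Y^i,\hat Q_U^i),\qquad\hat P=\min_\theta\frac1n\sum_i\psi_\alpha(Y^i,\theta).$$
We measure its error by
$$\mathcal R=\max_{|U|=d}\mathbb E\big[1\wedge|\hat S_U^\alpha-S_U^\alpha|\big].$$

To cover small leaves, we also consider *honest forests*. Their trees are functions of $\Theta$ and of an independent copy $\mathcal D_n^\diamond$ of $\mathcal D_n$, and (F2) refers to subsamples of $\mathcal D_n^\diamond$. The projected leaves are filled with the points of $\mathcal D_n$ indexed by $I_b$, and need only be nonempty. For a given query point, the index $t$ depends on $\mathcal D_n$ only through $(\boldsymbol X_U^i)_{i\in I_b}$.

## 3 Lower bounds for projected forests

In this section, we build a model in which the groups of inputs make conflicting demands on the order of the cuts. We then show that no tree can satisfy all of them.

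### 3.1 An unfavourable model

Let $w\ge2$ be even and $M=3\ell w$, with $rM\le p$. Divide the first $rM$ inputs into blocks $J_a$ of size $r$, indexed by $a\in\mathbb Z/M\mathbb Z$, and choose $j_a\in J_a$.

Draw $a_0$ uniformly. Independently for $i=1,\dots,\ell$, draw $a_i-a_0$ uniformly in $\{(i-1)w+1,\dots,iw\}$. Put
$$V=J_{a_0}\cup\{j_{a_1},\dots,j_{a_\ell}\}.$$
This set has size $d$. It determines $(a_0,\dots,a_\ell)$, because $a_0$ follows the largest circular gap between these indices. Hence $V$ is uniform on a family $\mathcal V$ of $Mw^\ell$ sets. Each $a_i$ is uniform and independent of the offsets, so
$$\mathbb P(a_{i'}=a\mid a_i)\le1/w\qquad\text{for all }a\text{ and }i'\ne i.\tag{3.1}$$

Let $g$ be the 1-periodic function equal to $1$ on $[0,1/4]$, to $-1$ on $[1/2,3/4]$, and affine in between. Let $\chi(u)=\max(-1,\min(1,n^4(2u-1)))$. For dyadic $h$, set $\delta=h^s/(2r)$ and
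$$f_V(\boldsymbol x)=\prod_{j\in J_{a_0}}g(x_j/h)\prod_{i=1}^\ell\chi(x_{j_{a_i}}),\qquad Y=\delta\sum_{V\in\mathcal V}f_V(\boldsymbol X)+\varepsilon.\tag{3.2}$$
Here $\boldsymbol X$ is uniform and $\varepsilon$ is independent of $\boldsymbol X$. The density of $\varepsilon$ equals $1$ on $[-\eta,\eta]$ and decreases linearly to zero on both sides, with $\mathbb P(\varepsilon\le0)=\alpha$. In particular, $|\varepsilon|\le2$. We will always ensure that
$$|\mathcal V|\,\delta\le\eta/4.\tag{3.3}$$

Every factor of $f_V$ has mean zero. Therefore, for $|U|\le d$ and $|y|\le3\eta/4$,
$$F_U(y|\boldsymbol x)=\alpha+y-q_U(\boldsymbol x),\qquad q_U=\begin{cases}\delta f_U&\text{if }U\in\mathcal V,\\0&\text{otherwise.}\end{cases}\tag{3.4}$$
Assumptions A and B follow. To check Assumption C at a mesh $h_1\ge1/n$, replace $\boldsymbol x_{J_{a_0}}$ by the centre of its cell and $\chi$ by its sign. The $L^2$ error is at most
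$$\delta\min(2,8rh_1/h)+\delta\sqrt\ell\,n^{-2}\le5h_1^s.$$
Since $L\ge8$, the model belongs to $\mathcal M$.

Call a box in $[0,1]^V$ *wide* if one of its sides along $J_{a_0}$ has length at least $h$. The integral of $g(\cdot/h)$ over any interval is at most $h/2$ in absolute value. Consequently,
$$\text{the mean of }f_V\text{ over a wide box lies in }[-1/2,1/2].\tag{3.5}$$

### 3.2 Geometry of projected leaves

Fix a tree and $v>0$. A point $\boldsymbol x\in[0,1]^V$ is *trapped* if both of the following hold:

- $|g(x_j/h)|=1$ for all $j\in J_{a_0}$;
- every cell $A_t^V(\boldsymbol x)$, $t\ge0$, is wide or has volume at most $v$.

At a trapped point, every stopping index gives a leaf that is too coarse or too small.

The next two lemmas use the following notation. Divide $[0,1]$ into the periods $((u-1)h,uh]$. A period is *marked for $a$* at time $t$ if it contains the threshold of one of the first $t$ splits, made on $j_a$. The first node that marks it is its *witness*.

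Given a dyadic $\theta\ge h$, let $t_a$ be the first time at which the periods marked for $a$ have total length $\theta$, and $t_a=\infty$ if there is none. Let $G_a$ be the union of the periods marked for $a$ up to time $t_a$. Then $|G_a|\le\theta$, with equality if $t_a<\infty$. No split separates two points of an unmarked period, so
$$x_{j_{a_0}}\notin G_{a_0}\ \Longrightarrow\ A_t^V(\boldsymbol x)\text{ is wide for all }t\le t_{a_0}.\tag{3.6}$$
In both lemmas, $V$ and $\boldsymbol X$ are independent and uniform.

**Lemma 3.1.** *There are $\rho_0>0$ and $C_1\ge1$, depending only on $r$ and $d$, with the following property. If the tree has depth at most $H$, $w\ge C_1H$ and $v\ge C_1h^d$, then $\boldsymbol X_V$ is trapped with probability at least $\rho_0$.*

*Proof.* Take $\theta=1/2$. Order the indices $a$ by increasing $t_a$, breaking ties arbitrarily, and call the last $w/2$ of them *late*. Let $E$ be the event that:

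- $a_0$ is late and none of $a_1,\dots,a_\ell$ is late;
- $|g(X_j/h)|=1$ for all $j\in J_{a_0}$, and $X_{j_{a_0}}\notin G_{a_0}$;
- $X_{j_{a_i}}\in G_{a_i}$ for every $i\ge1$ with $t_{a_i}<\infty$.

Conditioning successively gives
$$\mathbb P(E)\ge\frac{2^{-\ell}}{6\ell}\cdot2^{-r-1}\cdot2^{-\ell}=:2\rho_0.$$

Put $h'=4\ell h/\rho_0$. For each $i\ge1$ we remove two events, both contained in $\{t_{a_i}<\infty,\ X_{j_{a_i}}\in G_{a_i}\}$.

The first is that the witness of the period containing $X_{j_{a_i}}$ has an ancestor that splits on $V\setminus\{j_{a_i}\}$. Given $a_i$ and $X_{j_{a_i}}$, the witness is fixed and its ancestors involve at most $H$ blocks. By (3.1), this event has probability at most $\ell H/w$.

The second is that, at time $t_{a_i}$, the $j_{a_i}$-th side of the cell of $\boldsymbol X_V$ is longer than $h'$ and has an endpoint within $h$ of $X_{j_{a_i}}$. By Lemma 2.1(3), its probability is at most $2h/h'$.

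If $w\ge2\ell^2H/\rho_0$, the remaining part of $E$ has probability at least $\rho_0$. On it, all cells up to time $t_{a_0}$ are wide, by (3.6). If $t>t_{a_0}$, then $t>t_{a_i}$ for all $i\ge1$, and Lemma 2.1(2) shows that the $\ell$ sides along $j_{a_1},\dots,j_{a_\ell}$ have length at most $h'$. The cell is then wide or has volume at most $h^r(h')^\ell\le C_1h^d$. □

With few inputs, a node may be constrained in every coordinate. We then use its volume in place of its depth.

**Lemma 3.2.** *Suppose that the shadow of every split node on the first $rM$ inputs has volume at least $\omega>0$. Let $\theta$ be dyadic, with $rh\le\theta\le2^{-r-2}\omega^{\ell/w}$. If $v\ge2h^{r+1}/\theta^2$, then $\boldsymbol X_V$ is trapped with probability at least $\theta^2/M$.*

*Proof.* Let $a^*$ minimize $t_a$ and put $j=j_{a^*}$. We condition on $a_1=a^*$, which has probability $1/M$. If $t_{a^*}=\infty$, then (3.6) gives a trapping probability of at least $2^{-r}(1-\theta)\ge\theta^2$.

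Otherwise, $X_j\in G_{a^*}$ with probability $\theta$. Fix such a value of $X_j$, and let $\mathcal N$ be the witness of its period. The volumes $\beta_a=|\mathcal N_{J_a}|$ satisfy $\beta_a\le1$ and $\prod_a\beta_a\ge\omega$. Jensen's inequality and (3.1) give
$$\mathbb E|\mathcal N_{V\setminus\{j\}}|\ge\exp\Big(\sum_{i\ne1}\mathbb E\ln\beta_{a_i}\Big)\ge\omega^{\ell/w}.$$

In any interval $I$, the set where $|g(\cdot/h)|=1$ has length at least $(|I|-h)/2$. Hence the conditions
$$\boldsymbol X_{V\setminus\{j\}}\in\mathcal N_{V\setminus\{j\}},\qquad|g(X_{j'}/h)|=1\ \ (j'\in J_{a_0}),\qquad X_{j_{a_0}}\notin G_{a_0}$$
hold together with conditional probability at least $2^{-r}\omega^{\ell/w}-rh-\theta\ge2\theta$. Integrating over $X_j$ gives an event of probability at least $2\theta^2$.

By Lemma 2.1(2,3), on a part of this event of probability at least $\theta^2$, the $j$-th side of the cell at time $t_{a^*}$ has length at most $2h/\theta^2$. Every later cell is then wide or has volume at most $v$. Cells up to time $t_{a^*}\le t_{a_0}$ are wide by (3.6). □

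From now on, $(\ln n)^2\le k\le n^{1-\nu}$. With $C_0$ a large enough constant, we distinguish two cases:

- **Case (a):** $p\ge2d^2$. We set $D=r+1$ and $\Gamma(k)=n^{-C_0/p}(\ln n)^{-2}(k/n)^{2s/(r+1)}$.
- **Case (b):** $p\ge C_0\ln n$. We set $D=d$ and $\Gamma(k)=(k/n)^{2s/d}$.

**Proposition 3.3.** *Let $v=k/(2n)$. In either case, there are $w$, $h$ and $\rho>0$ such that (3.3) holds,*
$$\delta\le(k/n)^{s/D},\qquad\delta^2\rho^2\ge c\,\Gamma(k),$$
*and the following is true. Let a random tree be independent of $(V,\boldsymbol X)$ and satisfy (F2) for a subsample of an $n$-sample from (3.2). Then $\boldsymbol X_V$ is trapped with probability at least $\rho$.*

*Proof.* In case (b), (F2) bounds the depth by $H=\gamma^{-1}\ln n$. Take the smallest even $w\ge C_1H$ and the largest dyadic $h$ with $C_1h^d\le v$. For $C_0$ large we have $rM\le p$, and Lemma 3.1 applies with $\rho=\rho_0$.

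In case (a), take the largest even $w$ with $3r\ell w\le\min(p,\ln n)$. Then $w\ge\min(p,\ln n)/(6r\ell)$. Every split node contains two sample points. Since $\mathbb E|X_1^1-X_1^2|^{-1/2}=8/3<e$, Markov's inequality gives
$$\mathbb P\Big(\min_{i\ne i'}\prod_{j\le rM}|X_j^i-X_j^{i'}|<n^{-8}\Big)\le n^2n^{-4}(8/3)^{rM}\le\frac1n.$$
So the hypothesis of Lemma 3.2 holds for $\omega=n^{-8}$ with probability at least $1/2$.

Take the largest dyadic $\theta\le2^{-r-2}\omega^{\ell/w}$, so that $\theta\ge cn^{-C/p}$. Take the largest dyadic $h\le\frac{\theta}{2r}(k/n)^{1/(r+1)}$. Then $rh\le\theta$ and $2h^{r+1}/\theta^2\le v$. We may set $\rho=\theta^2/(2M)$, which gives $\delta^2\rho^2\ge c\,\theta^6M^{-2}(k/n)^{2s/(r+1)}$.

In both cases, $|\mathcal V|\le C(\ln n)^d$ and $\delta\le n^{-\nu s/d}$, so (3.3) holds. □

### 3.3 Error of the conditional quantiles

In model (3.2), let $T^i=\delta\wedge|\hat Q_V^i-q_V(\boldsymbol X_V^i)|$, where $V$ is uniform on $\mathcal V$ and independent of everything else.

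**Theorem 3.4.** *In case (a) or (b), take the model of Proposition 3.3. For every forest with leaf size $k$ and every $i$,*
$$\mathbb E(T^i)^2\ge c\,\Gamma(k)-C\ln n/k.$$

*Proof.* Condition on $\Theta$. If $\Lambda_i=\emptyset$, then $T^i=\delta$ and the bound holds. Otherwise, put $\boldsymbol x=\boldsymbol X_V^i$. The trees in $\Lambda_i$ are independent of $(V,\boldsymbol X^i)$.

Let $A_b$ be the projected leaf of $\boldsymbol x$ in tree $b$. Let $\zeta_b$ be the sup distance between the empirical and true distribution functions of $Y$ given $\boldsymbol X_V\in A_b$. By Lemma A.1, with probability at least $1-1/n$, we have $|A_b|>v$ and $\zeta_b\le C\sqrt{\ln n/k}$. On this event, $A_b$ is wide whenever $\boldsymbol x$ is trapped.

Let $\bar\zeta$ be the mean of $\zeta_b$ over $\Lambda_i$. Let $\hat\rho$ be the fraction of $b\in\Lambda_i$ for which $|f_V(\boldsymbol x)|=1$ and $A_b$ is wide. Since $|\chi|=1$ outside a set of length $n^{-4}$, Proposition 3.3 gives $\mathbb E\hat\rho\ge\rho-2/n$.

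We claim that $T^i\ge u:=\delta\hat\rho/2-\bar\zeta$. We may assume that $u>0$. If $f_V(\boldsymbol x)=1$, then (3.4) and (3.5) give
$$\hat F_V^i(y)\ge\alpha+y-\delta+u\qquad(|y|\le\delta),$$
so $\hat Q_V^i\le\delta-u$. If $f_V(\boldsymbol x)=-1$, they give $\hat F_V^i(y)\le\alpha+y+\delta-u$, so $\hat Q_V^i\ge-\delta+u$. The claim follows.

Thus $\mathbb ET^i\ge\delta\rho/2-C\sqrt{\ln n/k}$. We conclude by Jensen's inequality and $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$. □

Small leaves avoid this bias but create variance. To bound the variance of the whole forest, we use the observation of Lin and Jeon (2006) that all small boxes containing a point lie in one region of small volume.

**Theorem 3.5.** *In case (a) or (b), take the model of Proposition 3.3 for $k=k_D:=n^{2s/(2s+D)}$. For every honest forest and every $i$,*
$$\mathbb E(T^i)^2\ge c(\ln n)^{-d}\,\Gamma(k_D)-C/n^2.$$

*Proof.* Again condition on $\Theta$, assume that $\Lambda_i\neq\emptyset$, and put $\boldsymbol x=\boldsymbol X_V^i$. Let $\mathcal G$ be generated by $V$, $\mathcal D_n^\diamond$ and all the $\boldsymbol X_V^l$. We have $\hat F_V^i(y)=\sum_lW_l\mathbb I_{\{Y^l\le y\}}$, where the weights are $\mathcal G$-measurable, nonnegative and sum to one. Put
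$$\mu=\sum_lW_l\,q_V(\boldsymbol X_V^l),\qquad\sigma^2=\sum_lW_l^2.$$

For $|y|\le3\eta/4$, the conditional mean of $\hat F_V^i(y)$ is $\alpha+y-\mu$. The indicators are conditionally independent, with variances at least $\eta^2$. Apply Lemma A.2 at $y=\mu\pm c_1\sigma$. Each of the events $\{\hat Q_V^i\le\mu-c_1\sigma\}$ and $\{\hat Q_V^i\ge\mu+c_1\sigma\}$ has conditional probability at least $c_1$. Hence
$$\mathbb E[T^i\mid\mathcal G]\ge c_1\min\big(\delta,\ |q_V(\boldsymbol x)-\mu|+c_1\sigma\big).\tag{3.7}$$

Let $\hat\rho_1$ be the fraction of $b\in\Lambda_i$ with $|A_b|\le v$. These leaves all lie in $\{\boldsymbol z:\prod_{j\in V}|z_j-x_j|\le v\}$, whose volume in the cube is at most $Cv(\ln n)^{d-1}$. By Chernoff's bound, this region contains at most $k_D(\ln n)^d$ sample points with probability at least $1-1/n$. On that event, the Cauchy–Schwarz inequality and $\delta\le k_D^{-1/2}$ give
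$$\sigma\ge\hat\rho_1\,\delta(\ln n)^{-d/2}.$$

Let $\hat\rho_2$ be the fraction of $b\in\Lambda_i$ for which $|f_V(\boldsymbol x)|=1$ and the empirical mean of $f_V$ in $A_b$ lies in $[-3/4,3/4]$. Then $|q_V(\boldsymbol x)-\mu|\ge\delta\hat\rho_2/4$.

Apply Lemma A.1 with $Z=f_V(\boldsymbol X)$ and threshold $\kappa k_D/2$. By (3.5), with probability at least $1-1/n$, the empirical mean lies in $[-3/4,3/4]$ for every wide box of volume greater than $v$. Proposition 3.3 therefore gives $\mathbb E(\hat\rho_1+\hat\rho_2)\ge\rho-2/n$.

Inserting these bounds in (3.7) yields $\mathbb ET^i\ge c\,\delta(\ln n)^{-d/2}(\rho-3/n)$. We conclude as before. □

**Remark.** By (3.4), all indices of order less than $d$ vanish in model (3.2), so no input of $V$ could have been dropped before projecting. On the other hand, the switches are not needed when $r\ge2$. In the model $Y=\delta\sum_a\prod_{j\in J_a}g(X_j/h)+\varepsilon$, each $V\in\mathcal V$ contains exactly one block, and $q_V$ is a Hölder function of $r$ inputs. The proofs of Theorems 3.4 and 3.5 apply to it with $\chi\equiv1$ in $f_V$.

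## 4 Optimal rates for QOSA indices

### 4.1 Three tree constructions

We now show that the lower bounds are attained. Each forest has two trees, grown on the two halves of the sample, and projection stops before a cell would hold fewer than $k$ points. All cuts are made at midpoints. Grids are built by halving in a fixed order.

Fix a half-sample and a dyadic $h$. For $|U|=d$, let $\hat\phi_U$ minimize the empirical pinball loss over the functions in $\bigcup_{|J|=r}\Phi(U,J,h)$ with values in $n^{-1}\mathbb Z$. Let $\hat J(U)$ be a corresponding set $J$. Selecting dyadic partitions in this way is classical (see Donoho (1997)).

Put $v_0=6Kk/n$. The *full projected leaf* of $\boldsymbol x$ is the last of the cells $A_t^U(\boldsymbol x)$. It is the intersection of the shadows of the leaves that $\boldsymbol x$ visits. Our aim is the following property:

> $(\ast)$ All nodes and all full projected leaves have volume at least $v_0$, and $\hat\phi_U$ is constant on each full projected leaf for $U$.

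**One forest per index.** Take the smallest dyadic $h$ with $2^{-\ell}h^r\ge v_0$. The tree for $U$ builds the grid of $\Phi(U,\hat J(U),h)$. Then $(\ast)$ holds for this $U$.

**One forest, when $p\ln p=o(\ln n)$.** We use a tournament on a set $\mathcal W$ in which any $d$ or fewer vertices are all beaten by some other vertex (Erdős (1963)). A uniformly random tournament fails to have this property with probability at most $|\mathcal W|^d(1-2^{-d})^{|\mathcal W|-d}$. We can thus take $|\mathcal W|$ to be a power of two depending only on $d$.

Let $R_0\in[p,2p)$ be a power of two. A *symbol* is a pair $(u,j)\in\mathcal W\times\{1,\dots,R_0\}$, and $j$ is its *label*. It beats $(u',j')$ if $u$ beats $u'$. A *top* of a word is a symbol that occurs in it and beats every other symbol occurring in it. Two vertices cannot beat each other, so a word has at most one top.

Identify the $R=|\mathcal W|R_0$ symbols with the intervals of the grid of mesh $1/R$. Take the smallest dyadic $h$ with $R^{-d}h^{r+1}\ge v_0$. Since $R^p=n^{o(1)}$ and $h\le n^{-c}$, we have $R^p\le1/h$.

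The tree first builds the grid of mesh $1/R$ in all $p$ coordinates. Its boxes are words $\boldsymbol z$ of length $p$. For $j\in\hat J(U)$, say that $\boldsymbol z$ *serves* $(U,j)$ if:

- all its coordinates outside $U$ equal one symbol, whose label is $j$;
- this symbol beats $z_i$ for every $i\in U$.

That symbol is the top of $\boldsymbol z$, so $\boldsymbol z$ determines $j$. A serving box is cut along $j$ down to mesh $h$. All other boxes are leaves.

**Lemma 4.1.** *This tree satisfies $(\ast)$ for all $U$ of size $d$.*

*Proof.* Fix $U$ and a word $\boldsymbol y$ indexed by $U$. Consider the boxes with $\boldsymbol z_U=\boldsymbol y$. For each $j\in\hat J(U)$, some symbol with label $j$ beats all the symbols of $\boldsymbol y$, so one of these boxes serves $(U,j)$. The full projected leaves therefore have mesh $h$ along $\hat J(U)$ and mesh at most $1/2$ elsewhere. Hence $\hat\phi_U$ is constant on them.

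Suppose that one of these boxes serves $(U',j')$ with $U'\ne U$. Then $U\setminus U'\neq\emptyset$, so the top of the box occurs in $\boldsymbol y$ and is also the top of $\boldsymbol y$. Thus $j'$ is determined by $\boldsymbol y$, whatever $U'$ is.

A full projected leaf therefore has at most $r+1$ sides of length $h$, and its other sides have length $1/R$. Its volume is at least $R^{-d}h^{r+1}\ge v_0$. Nodes have volume at least $R^{-p}h\ge h^2\ge v_0$. □

**One forest, when $\ln p=o(\ln n)$.** Take the smallest dyadic $h$ with $h^d\ge v_0$, so that $R_0^{d+1}\le1/h$. Build the grid of mesh $1/R_0$ on the first $d+1$ inputs, and index its boxes by $\boldsymbol z\in\{0,\dots,R_0-1\}^{d+1}$. Let $j=1+(\sum_iz_i\bmod R_0)$. If $j\le p$, cut box $\boldsymbol z$ along $j$ down to mesh $h$.

Every $U$ of size $d$ omits one of the first $d+1$ inputs. Each query point therefore visits a box cut along $j$, for every $j\le p$. The full projected leaves are the cubes of the grid of mesh $h$, and nodes have volume at least $R_0^{-d-1}h\ge h^d$. So $(\ast)$ holds for all $U$ of size $d$.

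In all three constructions, a node becomes a leaf if its planned cut would violate (F2). The resulting forests satisfy (F1) to (F3).

**Lemma 4.2.** *In each construction, let $\hat q_U(\boldsymbol x)$ be the empirical $\alpha$-quantile in the projected leaf of $\boldsymbol x$ in one tree. Uniformly over $\mathcal M$ and $|U|=d$,*
$$\mathbb E\,\mathcal E_U(\hat q_U)\le C(h^{2s}+\ln n/k).$$
*The same holds if the tree is grown on a half of $\mathcal D_n^\diamond$ and its leaves are filled with a half of $\mathcal D_n$.*

*Proof.* The excess risk is bounded, so we may discard events of probability $O(1/n)$.

All possible nodes belong to a deterministic family of at most $4n^3$ boxes, each with expected count at least $2k$. By Chernoff's bound, we may assume that all their counts are within a factor $1+o(1)$ of their means. A half of a box carries a fraction at least $1/(1+K^2)>\gamma$ of its probability, so every planned cut is made.

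By Lemma A.1, we may also assume that every full projected leaf holds at least $k$ points, so that projection does not stop early. On the same event, its empirical distribution function is within $\zeta=C\sqrt{\ln n/k}$ of the true one.

The class defining $\hat\phi_U$ has log-cardinality at most $Ch^{-r}\ln n$, and $h^{-r}\le n/k$. The pinball loss is 1-Lipschitz, so by (2.2) the excess loss of $\phi$ has variance at most $C\mathcal E_U(\phi)$. By Bernstein's inequality and a union bound, we may assume that the empirical excess risk of every $\phi$ in the class is within $\mathcal E_U(\phi)/2+C\ln n/k$ of $\mathcal E_U(\phi)$. Assumption C then gives
$$\mathcal E_U(\hat\phi_U)\le C(h^{2s}+\ln n/k).$$

In a leaf, the empirical and true pinball risks of a constant have derivatives that differ by at most $\zeta$. The value of $\hat q_U$ minimizes the empirical risk, and $\hat\phi_U$ is constant on the leaf. Summing over leaves and using (2.2),
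$$\mathcal E_U(\hat q_U)\le\mathcal E_U(\hat\phi_U)+\zeta\|\hat q_U-\hat\phi_U\|\le\mathcal E_U(\hat\phi_U)+C\zeta\Big(\sqrt{\mathcal E_U(\hat q_U)}+\sqrt{\mathcal E_U(\hat\phi_U)}\Big).$$
Hence $\mathcal E_U(\hat q_U)\le C(\mathcal E_U(\hat\phi_U)+\zeta^2)$. No step requires the growing and filling samples to be the same. □

### 4.2 Minimax error of the plug-in estimator

Put $\xi_n=\ln n/k+n^{-1/2}$, and recall that $(\ln n)^2\le k\le n^{1-\nu}$.

**Theorem 4.3** (lower bounds). *For each line below, there is a model in $\mathcal M$ with independent uniform inputs for which every forest with leaf size $k$ satisfies*
$$\mathcal R\ge c\,n^{-C_0/p}(\ln n)^{-2}(k/n)^{2s/(r+1)}-C\xi_n\qquad\text{if }p\ge2d^2,$$
$$\mathcal R\ge c\,(k/n)^{2s/d}-C\xi_n\qquad\text{if }p\ge C_0\ln n.$$
*In each of these cases, there is also such a model for which every honest forest satisfies $\mathcal R\ge c(\ln n)^{-d}\,\Gamma(k_D)-Cn^{-1/2}$.*

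*Proof.* We have $\hat Q_U^i=\phi_i(\boldsymbol X_U^i)$ for a random function $\phi_i$ independent of $(\boldsymbol X^i,Y^i)$. By (2.1) and (3.4),
$$\frac1{|\mathcal V|}\sum_{U\in\mathcal V}\big(\mathbb E\hat O_U-O_U\big)\ge\frac1{2n}\sum_i\mathbb E(T^i)^2.$$
Apply Theorem 3.4 or 3.5, and then Lemma A.3. □

The model is chosen before the forest. The bounds therefore hold for splitting and stopping rules designed with full knowledge of it.

**Theorem 4.4** (upper bounds). *Uniformly over $\mathcal M$, the constructions of Section 4.1 and their honest versions satisfy*
$$\mathcal R\le C\xi_n+C\begin{cases}(k/n)^{2s/r}&\text{with one forest per index},\\(p^dk/n)^{2s/(r+1)}&\text{with one forest, if }p\ln p=o(\ln n),\\(k/n)^{2s/d}&\text{with one forest, if }\ln p=o(\ln n).\end{cases}$$

*Proof.* Given one tree and the data in its leaves, the terms of $\hat O_U$ from the other half-sample are independent and bounded, with mean $O_U+\mathcal E_U(\hat q_U)$. Lemma 4.2 gives $\mathbb E|\hat O_U-O_U|\le C(h^{2s}+\xi_n)$. Insert the three values of $h$ and apply Lemma A.3. □

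**Corollary 4.5.** *Assume that $2s<r+1$. Let $D=r+1$ if $p\to\infty$ and $p\ln p=o(\ln n)$. Let $D=d$ if $C_0\ln n\le p\le n^{o(1)}$. Over forests with leaf size $k=n^{1/2+o(1)}$,*
$$\inf\ \sup_{\mathcal M}\ \mathcal R=n^{-s/D+o(1)}.$$
*Over honest forests,*
$$\inf\ \sup_{\mathcal M}\ \mathcal R=n^{-2s/(2s+D)+o(1)}.$$

*Proof.* Both exponents are less than $1/2$, so the remainders in Theorem 4.3 are negligible. Theorem 4.4 gives the matching bounds, with $k=\lceil k_D\rceil$ in the honest case. □

## 5 Application to the pinball forest

The forest of Wang et al. satisfies (F1) to (F3), for small enough $\kappa$ and $\gamma$, by their properties (P1) and (P2) and their Algorithm 1. Their Assumption 2 lets us take $k=\lceil\sqrt n\ln n\rceil$, so that $\xi_n\le2n^{-1/2}$. Model (3.2) satisfies their Assumptions 1, 4 and 5, with conditional distribution functions increasing on their supports.

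Theorems 3.4 and 4.3 therefore limit any rate, uniform over $\mathcal M$, that could be added to their Theorems 4.1 and 4.2. Changing the splitting criterion or the number of trees does not remove this limit. Neither does tuning the leaf size separately for each index, within their Assumption 2.

**Example 1.** Let $r=s=1$. One forest per index gives $\mathcal R=O(n^{-1/2})$ for every fixed order $d\ge2$. If $p\ge C_0\ln n$, every single projected forest with this leaf size has worst-case error at least $c(\ln n/\sqrt n)^{2/d}$. The parametric rate is already lost for second-order indices, and the exponent tends to zero as the order grows.

**Example 2.** Let $r=2$, $s=1$ and $d\ge3$, and let $p$ be fixed and large. One forest per index gives $\mathcal R=O(n^{-1/2}\ln n)$. The minimax error of a single projected forest lies between $n^{-1/3-C_0/p+o(1)}$ and $n^{-1/3+o(1)}$. Projection thus has a polynomial cost even in fixed dimension.

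We have not determined the exact exponent for fixed $p$, nor the rate for $p$ between orders $\ln n/\ln\ln n$ and $\ln n$ when $d>r+1$. The constants are not optimized. The forests of Section 4 serve one order $d$, use complementary half-samples and do not randomize the splitting direction. We do not claim that the greedy pinball rule attains their rates.

## References

Amoukou, S. I. and Brunel, N. J.-B. (2021). Consistent sufficient explanations and minimal local rules for explaining regression and classification models. arXiv:2111.04658.

Bénard, C., Biau, G., Da Veiga, S., and Scornet, E. (2022a). SHAFF: Fast and consistent Shapley effect estimates via random forests. In *AISTATS*, pages 5563–5582.

Bénard, C., Da Veiga, S., and Scornet, E. (2022b). Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. *Biometrika*, 109(4):881–900.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

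Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *The Annals of Statistics*, 25(5):1870–1911.

Elie-Dit-Cosaque, K. and Maume-Deschamps, V. (2024). Random forest based quantile-oriented sensitivity analysis indices estimation. *Computational Statistics*.

Erdős, P. (1963). On a problem in graph theory. *The Mathematical Gazette*, 47:220–223.

Fort, J.-C., Klein, T., and Rachdi, N. (2016). New sensitivity analysis subordinated to a contrast. *Communications in Statistics – Theory and Methods*, 45(15):4349–4364.

Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, 101:578–590.

Nakamura, T. and Shiraishi, H. (2025). Asymptotic theory and phase transitions for variable importance in quantile regression forests. arXiv:2511.23212.

Steinwart, I. and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, 17(1):211–225.

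Tan, Y. S., Agarwal, A., and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. In *AISTATS*.

Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Wang, R., Maume-Deschamps, V., and Prieur, C. Quantile oriented sensitivity analysis with random forest based on pinball loss. Preprint.

## A Auxiliary results

**Lemma A.1.** *Consider $n'\le n$ independent copies of $(\boldsymbol X,Z)\in[0,1]^d\times\mathbb R$, and let $k\ge(\ln n)^2$. Let $N(A)$ count the points with $\boldsymbol X\in A$. With probability at least $1-1/n$, every box $A$ with $\max\{N(A),\mathbb EN(A)\}\ge k$ satisfies*
$$\frac23\le\frac{N(A)}{\mathbb EN(A)}\le\frac32,\qquad\sup_z\big|\hat{\mathbb P}(Z\le z\mid\boldsymbol X\in A)-\mathbb P(Z\le z\mid\boldsymbol X\in A)\big|\le C\sqrt{\frac{\ln n}k},$$
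*where $\hat{\mathbb P}$ is the empirical distribution.*

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. (2005), Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, with probability at least $1-2\tau$, the count of every set $E$ in the class satisfies
$$|N(E)-\mathbb EN(E)|\le2\sqrt{\max\{N(E),\mathbb EN(E)\}\,\ln\big(4\mathbb S(2n')/\tau\big)}.$$
For boxes in $\mathbb R^{d+1}$, we have $\mathbb S(2n')\le(2n+1)^{2d+2}$. Take $\tau=1/(2n)$ and put $u=\max\{N(A),\mathbb EN(A)\}$. The counts of $A\times\mathbb R$ and $A\times(-\infty,z]$ deviate from their means by at most $\Delta=C\sqrt{u\ln n}\le u/3$. This gives the first claim. The conditional probabilities differ by at most $2\Delta/N(A)\le3\Delta/u$, which gives the second. □

**Lemma A.2.** *There is $c_1\in(0,\eta/2]$ with the following property. Let $Z=\sum_lW_lZ_l$, where the $W_l$ are fixed and the $Z_l$ are independent, centred, bounded by $1$ in absolute value, and of variance at least $\eta^2$. If $\sigma^2=\sum_lW_l^2>0$, then $\mathbb P(Z>c_1\sigma)\ge c_1$ and $\mathbb P(Z<-c_1\sigma)\ge c_1$.*

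*Proof.* We have $\eta^2\sigma^2\le\mathbb EZ^2\le\sigma^2$ and $\mathbb EZ^4\le3\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\eta^3\sigma/\sqrt3$. Since $\mathbb EZ_+=\mathbb EZ_-=\mathbb E|Z|/2$, it remains to apply the Paley–Zygmund inequality to $Z_+$ and $Z_-$. □

**Lemma A.3.** *On $\mathcal M$, for $|U|=d$,*
$$c\,\mathbb E|\hat O_U-O_U|-Cn^{-1/2}\le\mathbb E\big[1\wedge|\hat S_U^\alpha-S_U^\alpha|\big]\le C\,\mathbb E|\hat O_U-O_U|+Cn^{-1/2}.$$

*Proof.* If $F$ is the distribution function of $Y$, then
$$P=\int\min\{(1-\alpha)F(y),\ \alpha(1-F(y))\}\,dy,$$
and the same formula with the empirical distribution function gives $\hat P$. Hence $\mathbb E|\hat P-P|\le Ln^{-1/2}$. Since $F$ is $L$-Lipschitz, we also have $P\ge\alpha(1-\alpha)/(2L)$.

Now use the identity
$$\hat O_U-O_U=(S_U^\alpha-\hat S_U^\alpha)\hat P+(1-S_U^\alpha)(\hat P-P).$$
The lower bound follows because $\hat O_U,O_U,\hat P\in[0,2L]$ and $S_U^\alpha\in[0,1]$. For the upper bound, consider separately $\hat P\ge P/2$ and $\hat P<P/2$. In both cases,
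$$1\wedge|\hat S_U^\alpha-S_U^\alpha|\le\frac2P\big(|\hat O_U-O_U|+|\hat P-P|\big).\qquad\square$$
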